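# Averaging raises the qualification of accelerated Landweber iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The qualification of a filter function is the regularity at which a spectral algorithm saturates. We ask whether it is also the regularity at which the distributed version of the algorithm saturates, and show that it need not be. The residual of the $\nu$ method oscillates, and sampling shifts its phase differently on each machine. Plain averaging therefore cancels bias, and the distributed algorithm can be polynomially more accurate than the same method run on the whole sample with its best stopping index. For kernels with separated eigenvalues, bounded nondegenerate eigenfunctions and effective dimension $O(\lambda^{-\beta})$, we prove that the saturation order rises from $\nu$ to exactly $\nu+\min\{\frac12,(2-\beta-\nu)_+\}$. For $\nu\ge1$ and regularity $r\ge3/2$, $r>\nu$, we determine the best worst-case learning rate over all numbers of machines and iterations, up to logarithms. A gain also occurs without uniform eigenfunction conditions.

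Keywords: distributed learning, spectral algorithm, qualification, saturation, $\nu$ method

## 1. Introduction

Divide-and-conquer is the simplest way to run a kernel method on a sample too large for one machine. The sample is split, one algorithm is applied to every part, and the outputs are averaged. The usual analysis rests on the principle that averaging reduces variance and leaves bias alone. Guo, Lin and Zhou [6] showed in this way that distributed spectral algorithms attain minimax rates when the regularity of the regression function does not exceed the qualification of the filter.

Qualification is defined from the filter alone, without reference to the number of machines. In this paper we ask: *can distributing the data move the saturation threshold of a fixed filter, and by how much?*

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, scaled so that $K(x,x)\le1/2$, with reproducing kernel Hilbert space $\mathcal H_K$ and $K_x=K(\cdot,x)$. Let $\rho$ be a probability measure on $\mathcal X\times\mathbf R$ with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$; unmarked norms and inner products refer to $\mathcal H_K$. Put $L_K=\int K_x\otimes K_x\,d\rho_X$, and let $L_{K,D}$ be the corresponding average over a sample $D$. The spectral algorithm with filter $g_\lambda$ is

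$$f_{D,\lambda}=g_\lambda(L_{K,D})\frac1{|D|}\sum_{(x,y)\in D}yK_x.\tag{1}$$

From $N$ independent observations we form, without looking at them, $m$ disjoint subsets $D_j$ of size $n$, with $mn\le N$. The distributed algorithm is

$$\overline f_{D,\lambda}=\frac1m\sum_{j=1}^mf_{D_j,\lambda}.\tag{2}$$

The residual of the filter is $R(\sigma)=1-\sigma g_\lambda(\sigma)$, and its qualification is the largest $\nu$ with $|R(\sigma)|\le C(\lambda/\sigma)^\nu$. We have $f_\rho-E[\overline f_{D,\lambda}]=E[R(L_{K,D_1})]f_\rho$. Under the regularity condition

$$f_\rho=L_K^ru_\rho,\qquad\|u_\rho\|_\rho\le1,\qquad r\ge1/2,\tag{3}$$

the largest possible bias is therefore

$$\mathfrak b=\big\|L_K^{1/2}E[R(L_{K,D_1})]L_K^{r-1/2}\big\|.\tag{4}$$

Let $(\lambda_k,\phi_k)$ be the eigenpairs of $L_K$ with $\lambda_k>0$, in decreasing order and normalized in $\mathcal H_K$. Let $\pi_k$ be the spectral measure of $L_{K,D_1}$ at $\phi_k$, a random probability measure on $[0,1/2]$. Then

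$$\mathfrak b\ge\lambda_k^r\Big|E\int R\,d\pi_k\Big|,\qquad E\int\sigma\,d\pi_k(\sigma)=\lambda_k.\tag{5}$$

**Example 1 (Tikhonov regularization).** The residual $R(\sigma)=\lambda/(\sigma+\lambda)$ is nonnegative and convex. By (5) and Jensen's inequality, $\mathfrak b\ge\max_k\lambda_k^rR(\lambda_k)$, which is the bias of the data-free limit. So no choice of $n$ reduces the bias below that limit. The same holds for iterated Tikhonov regularization.

**Example 2 (The $\nu$ method).** This is the standard accelerated Landweber iteration [4, 5]; see also [6, example 4]. After $t$ steps, $\lambda=t^{-2}$ and the residual is the normalized Jacobi polynomial

$$R_t(\sigma)=\frac{P_t^{(2\nu-1/2,-1/2)}(1-2\sigma)}{P_t^{(2\nu-1/2,-1/2)}(1)}.\tag{6}$$

The qualification is $\nu$. For $\sigma\gg\lambda$ the residual oscillates, with amplitude about $(\lambda/\sigma)^\nu$ and phase about $2t\sqrt\sigma$.

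The idea behind our results is the following. A local empirical eigenvalue has relative fluctuations of size $n^{-1/2}$, so its phase in example 2 fluctuates by $\sqrt{\sigma/(n\lambda)}$. For $\sigma\gg n\lambda$ the local residuals have effectively random signs and should cancel in (2). Small subsets, however, create biases of their own. Our purpose is to prove the cancellation and to find the exact balance between these effects.

## 2. Main results

From now on $g_\lambda$ is the filter of the $\nu$ method, $\lambda=t^{-2}$, and $\frac12\le\nu<r$.

### 2.1. Assumptions and examples

Let $e_k=\phi_k/\sqrt{\lambda_k}$, so that $\|e_k\|_\rho=1$. Fix $0<\beta<1$, $0<c_0\le\frac12$ and $A,M\ge2$. We assume that the finitely or infinitely many eigenpairs satisfy

$$\lambda_{k+1}^{-\beta}-\lambda_k^{-\beta}\ge c_0,\qquad\|e_k\|_\infty\le A,\qquad\operatorname{Var}(e_k^2)\ge c_0.\tag{7}$$

The first condition implies $\mathcal N(s):=\operatorname{Tr}(L_K(L_K+s)^{-1})=O(s^{-\beta})$. Some condition like the third is needed: for a constant kernel, $L_{K,D}=L_K$ and nothing cancels. Let $\mathcal P_r$ be the class of all $(\mathcal X,K,\rho)$ that satisfy (3), (7) and $|y|\le M$.

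**Example 3.** On $[0,1]$ with the uniform measure, the kernel $2c\sum_kk^{-1/\beta}\sin(\pi kx)\sin(\pi kx')$ satisfies (7) for small $c>0$. So does the Brownian bridge kernel $\min\{x,x'\}-xx'$, for which $\lambda_k=(\pi k)^{-2}$ and $\beta=\frac12$.

We write $\lesssim$ for inequalities up to constants depending only on the fixed parameters. The symbol $\lessapprox$ also allows a fixed power of $\log n$, or of $\log N$ in statements about $N$.

### 2.2. Learning rates beyond the qualification

Our first result, proved in section 5, is an error bound.

**Theorem 1.** *Fix $\varepsilon>0$ and suppose that*

$$t^{\max\{1,2\beta\}}\le n^{1-\varepsilon},\qquad2\le n\le t^2.\tag{8}$$

*Then, uniformly over $\mathcal P_r$,*

$$\mathfrak b\lessapprox\lambda^\nu(n\lambda)^{r-\nu}+\frac{\lambda^{1-\beta}}n+\frac{(n\lambda)^{1-\beta/2}}{n^{\nu+1/2}},\tag{9}$$

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lesssim\mathfrak b^2+\frac{\lambda^{-\beta}}{mn}.\tag{10}$$

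The first term in (9) decreases as the subsets get smaller. To balance it against the other two, define

$$a_*=\min\Big\{\frac{(2-\beta-\nu)_+}{r-\nu+1},\ \frac1{2r+\beta-1}\Big\},\qquad q=\nu+(r-\nu)a_*.\tag{11}$$

**Corollary 1.** *Let $\nu<2-\beta$, $0<a\le a_*$ and $a<\min\{\frac12,1-\beta\}$. Put $q_a=\nu+(r-\nu)a$. With $t=\lceil N^{1/(4q_a+2\beta)}\rceil$, $n=\lfloor t^{2-2a}\rfloor$ and $m=\lfloor N/n\rfloor$, we have for large $N$*

$$\sup_{\mathcal P_r}E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lessapprox N^{-\frac{2q_a}{2q_a+\beta}}.$$

Note that $q_a>\nu$ for every $r>\nu$. The next theorem shows that one machine cannot do this, even on a fixed kernel from example 3. We speak of *sign noise* when $y=f_\rho(x)\pm1$ with an independent fair sign.

**Theorem 2.** *Fix $K$ and $\rho_X$ satisfying (7), with $\lambda_k=ck^{-1/\beta}$ for all $k\ge1$, and take sign noise. For every $\varepsilon>0$ and large $N$, algorithm (1) on the whole sample satisfies*

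$$\inf_{t\ge1}\ \sup_{\|u_\rho\|_\rho\le1}E\|f_{D,\lambda}-f_\rho\|_\rho^2\gtrsim N^{-\frac{2\nu}{2\nu+\beta}-\varepsilon}.$$

There is also a limit to what distribution can achieve. Define

$$\mathcal R_N=\inf_{t\ge1,\ mn\le N}\ \sup_{\mathcal P_r}E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2,$$

where the infimum is not restricted by (8).

**Theorem 3.** *If $a_*\le\min\{\frac12,1-\beta\}$ and $\bar q=\max\{q,1\}$, then $\mathcal R_N\gtrapprox N^{-2\bar q/(2\bar q+\beta)}$.*

**Corollary 2.** *Let $\nu\ge1$, and suppose that $r\ge\frac32$ or $\nu+\beta\ge\frac32$. Then*

$$N^{-\frac{2q}{2q+\beta}}\lessapprox\mathcal R_N\lessapprox N^{-\frac{2q}{2q+\beta}}.$$

*Moreover, for every $\nu\ge\frac12$, the supremum of the orders $p$ such that $\mathcal R_N=O(N^{-2p/(2p+\beta)})$ for some $r$ is*

$$\nu^*=\nu+\min\{\tfrac12,(2-\beta-\nu)_+\}.\tag{12}$$

Thus $\nu^*$ is the saturation order of the distributed $\nu$ method, and it exceeds $\nu$ exactly when $\nu<2-\beta$. For the Brownian bridge kernel and $\nu=1$, one machine saturates at $N^{-4/5}$. Averaging gives $N^{-(6r-2)/(7r-2)}$, up to logarithms, for every $r>1$. At $r=2$ this is $N^{-5/6}$, attained with about $N^{3/4}$ machines and $N^{1/6}$ iterations.

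The cancellation does not depend on the uniform conditions (7).

**Theorem 4.** *In place of (7), assume only $\mathcal N(s)=O(s^{-\beta})$. Let $|y|\le M$, and let $f_\rho$ be a finite combination of eigenfunctions $e_k$ such that $\lambda_k$ is simple and $|e_k|$ is not almost surely constant. Put $q_0=\min\{\nu+\frac12,\frac{3-\beta}2\}$ and $n=\lfloor t^2/\log^3t\rfloor$. Then for large $t$, with constants depending on $K$ and $\rho$,*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lessapprox\lambda^{2q_0}+\frac{\lambda^{-\beta}}{mn}.$$

Here $q_0>\nu$ whenever $\nu<(3-\beta)/2$. In contrast, (14) below shows that the data-free bias $\|R_t(L_K)f_\rho\|_\rho$ is not $o(\lambda^\nu)$ unless $f_\rho=0$.

## 3. Related work and discussion

Minimax rates for (2) were proved for regularized least squares in [13, 18] and for general filters in [3, 6]. Lin and Cevher [12] enlarged the admissible number of machines. The $\nu$ method on one machine is studied in [15]. For a filter of qualification $\nu$, these results give at best the rate $N^{-2\nu/(2\nu+\beta)}$, and saturation of ridge regression at this rate is proved in [11]. Bias correction [7] gives faster rates by replacing the filter with one of higher qualification. We know of no earlier result in which averaging alone lifts the saturation of the $\nu$ method.

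The effect cannot be seen in [6], for two reasons. The bias is estimated there by moving the norm inside the expectation, which discards cancellation. Also, the restriction on $m$ forces $n\lambda\ge1$, whereas the gain begins at $n\lambda<1$. Blanchard and Mücke [3, section 4] ran the method with $\nu=1$ on the Brownian bridge kernel and observed that partitioning acts as a regularizer. For their smooth target they changed to gradient descent to obtain a higher qualification.

Several of our tools are borrowed. The eigenfunction bound in (7) is that of [18], and similar spacing conditions are standard in functional regression [8]. Proposition 1 is a complex version of the second order decomposition of [6, 13]. Weighted resolvents on contours appear in [14], and contour integrals were applied to spectral algorithms in [10]. Proposition 2 combines analytic perturbation theory [9] with a device from Edgeworth expansions for $U$-statistics [2]: the linear part of a statistic is kept in the exponent and the rest is expanded.

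**Remark.** Since $q<r$, the rates obtained here are not minimax over all estimators. They describe what (2) does with a given filter. Theorem 3 is a worst-case statement, and its kernels depend on $n$ and $t$. When $q<1$ or $a_*>\min\{\frac12,1-\beta\}$, corollary 1 gives a polynomial gain, but we do not determine the best exponent for that $r$.

## 4. Second order decomposition in the complex plane

Write $L=L_K$, $\hat L=L_{K,D_1}$, $\Delta=\hat L-L$, $\mu=n\lambda$ and $\ell=\log n$. After restricting to the support of $\rho_X$, the $\phi_k$ form an orthonormal basis of $\mathcal H_K$, which we complexify. Then $\|h\|_\rho=\|L^{1/2}h\|$.

A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, and an event is *typical* if its complement has negligible probability. Unless stated otherwise, $n$ and $t$ are large; theorem 1 is trivial for bounded $n$.

We begin with the residual. Let $\vartheta(z)=\arcsin\sqrt z$ and $W=\{z:C_1\lambda\le|z|\le\frac34,\ |\arg z|\le\frac\pi4\}$, where $C_1$ is a large constant.

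**Lemma 1.** *(a) There are functions $a_\pm$, holomorphic on $W$, with*

$$R_t(z)=a_+(z)e^{2it\vartheta(z)}+a_-(z)e^{-2it\vartheta(z)},\qquad|a_\pm(z)|\lesssim(\lambda/|z|)^\nu.\tag{13}$$

*(b) We have $|R_t(z)|\lesssim(1+|z|/\lambda)^{-\nu}$ if $|z|\le2C_1\lambda$, or if $z\in W$ and $|\operatorname{Im}z|\le2\sqrt{\lambda|z|}$. On $[0,\frac12]$,*

$$|g_\lambda(\sigma)|\lesssim(\sigma+\lambda)^{-1},\qquad|R_t'(\sigma)|\lesssim\lambda^{-1}(1+\sigma/\lambda)^{-\nu-1/2}.$$

*In particular, $R_t\ge\frac12$ on $[0,c_1\lambda]$ for a constant $c_1>0$.*

*(c) For $C_1\lambda\le\sigma\le\frac12$ and some $c_t\asymp1$,*

$$R_t(\sigma)=c_t(\lambda/\sigma)^\nu\Big[\cos\big(2(t+\nu)\vartheta(\sigma)-\nu\pi\big)+O\big(\sqrt{\lambda/\sigma}\big)\Big].\tag{14}$$

*Consequently there is $C_2$ with the following property. If $C_2\lambda\le\sigma\le\frac14$, every subinterval of $[\sigma,2\sigma]$ of length $C_2\sqrt{\lambda\sigma}$ contains a point where $|R_t|\gtrsim(\lambda/\sigma)^\nu$ and a point where $|R_t'|\gtrsim(\lambda/\sigma)^\nu/\sqrt{\lambda\sigma}$.*

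**Proof.** In terms of Gegenbauer polynomials [16, section 4.7], $R_t(\sin^2\vartheta)=C_{2t}^{(2\nu)}(\cos\vartheta)/C_{2t}^{(2\nu)}(1)$. The denominator is of order $t^{4\nu-1}$. The numerator is the coefficient of $\omega^{2t}$ in $(1-\omega e^{i\vartheta})^{-2\nu}(1-\omega e^{-i\vartheta})^{-2\nu}$.

For real $\vartheta\in[2/t,\pi/2]$, deform the Cauchy integral for this coefficient into two loops around the cuts $e^{\mp i\vartheta}[1,\infty)$, and substitute $\omega=e^{u\mp i\vartheta}$. This gives

$$C_{2t}^{(2\nu)}(\cos\vartheta)=\sum_\pm\frac{e^{\pm2it\vartheta}}{2\pi i}\int_H(1-e^u)^{-2\nu}(1-e^{u\mp2i\vartheta})^{-2\nu}e^{-2tu}\,du,$$

where $H$ is the suitably oriented boundary of the $1/t$-neighbourhood of $[0,\infty)$. The integrals are holomorphic in the strip $2/t\le\operatorname{Re}\vartheta\le\pi/2$, so the identity persists there. In that strip,

$$|1-e^{u\mp2i\vartheta}|\gtrsim\operatorname{Re}\vartheta,\qquad|1-e^u|\gtrsim1/t,\qquad\int_H|e^{-2tu}||du|\lesssim1/t.$$

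Since $\operatorname{Re}\vartheta(z)\asymp|z|^{1/2}$ on $W$, part (a) follows.

The series $R_t(z)={}_2F_1(-t,t+2\nu;2\nu+\frac12;z)$ gives $|R_t(z)|\le e^{C|z|/\lambda}$. In the second region of (b) we have $|\operatorname{Im}\vartheta(z)|\lesssim1/t$, so (13) applies. The rest of (b) follows from Cauchy's estimate and $R_t(0)=1$.

Formula (14) is [16, theorem 8.21.13] for the parameters in (6). On each of the stated intervals the cosine takes both values $\pm1$, and the mean value theorem completes (c). □

Let $\varrho(z)$ be the distance from $z$ to $\{0\}\cup\{\lambda_k\}$. When it is positive, put

$$G(z)=(z-L)^{-1},\qquad T(z)=|z-L|^{-1/2},\qquad X(z)=T(z)\Delta T(z),$$

$$\Omega(z)=1+\max_k\frac{\lambda_k}{|z-\lambda_k|},\qquad S(z)=1+\sum_k\frac{\lambda_k}{|z-\lambda_k|}.$$

**Lemma 2.** *Assume (7). For $0<s\le1$ there are $O(s^{-\beta})$ eigenvalues above $s$, and $\Omega(-s)\le2$, $S(-s)\lesssim s^{-\beta}$. For a small constant $c$ and $h_k=c\lambda_k^{1+\beta}\le\lambda_k/4$, the intervals $(\lambda_k-2h_k,\lambda_k+2h_k)$ are disjoint. For $|z|\le1$,*

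$$\Omega(z)\lesssim\frac{|z|}{\varrho(z)},\qquad S(z)\lesssim|z|^{-\beta}\log\frac2{|z|}+\frac{|z|}{\varrho(z)}.\tag{15}$$

**Proof.** The count and the spacing follow from the first condition in (7) and the mean value theorem. Dyadic summation gives $\sum_{\lambda_k\le s}\lambda_k\lesssim s^{1-\beta}$. This bounds $S(-s)$, and shows that the eigenvalues outside $[|z|/2,2|z|]$ contribute $O(|z|^{-\beta})$ to $S(z)$.

The $O(|z|^{-\beta})$ eigenvalues inside that interval have spacing $\gtrsim|z|^{1+\beta}$. The nearest one on each side of $\operatorname{Re}z$ contributes at most $2|z|/\varrho(z)$, and the others give a harmonic sum. The bound for $\Omega$ follows from $\lambda_k\le|z|+|z-\lambda_k|$ and $\varrho(z)\le|z|$. □

We use the intrinsic Bernstein inequality in the following form. Let $Y_i$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le b$. Let $V=\sum EY_i^2$ and $v\ge\|V\|$. For $u\ge\sqrt v+b/3$,

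$$\operatorname{Prob}\Big[\Big\|\sum Y_i\Big\|>u\Big]\le8\Big(1+\frac{\operatorname{Tr}V}v\Big)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).\tag{16}$$

This is [17, theorem 7.7.1], applied to finite-dimensional compressions of $\pm Y_i\oplus0$ with variance bound $V\oplus v$.

Under (7) we have $\|T(z)K_x\|^2\le A^2S(z)$. By independence, every deterministic $h\in\mathcal H_K$ satisfies

$$E\|T(z)\Delta h\|^2\le\frac1nE\big[|h(x)|^2\|T(z)K_x\|^2\big]\le\frac{A^2S(z)}n\|h\|_\rho^2.\tag{17}$$

Call $z$ *admissible* if $|z|\le1$, $\varrho(z)\ge n^{-5/\beta}$ and $\Omega(z)S(z)\le n\ell^{-3}$. For such $z$ put $\delta(z)=\ell\sqrt{\Omega(z)S(z)/n}\le\frac12$. Finally, let $s_n=(\ell^4/n)^{1/\beta}$.

**Proposition 1.** *Assume (7). The event $\mathcal E$ that $\|X(z)\|\le\delta(z)$ for all admissible $z$ is typical. On $\mathcal E$, no admissible point is in the spectrum of $\hat L$, and*

$$\tfrac12(L+s)\preceq\hat L+s\preceq\tfrac32(L+s),\qquad s\ge s_n.\tag{18}$$

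*For admissible $z$, $\|u\|,\|v\|\le1$ and $p\in\{2,3\}$, up to a negligible term,*

$$\Big|E\big[\mathbf 1_{\mathcal E}\langle(z-\hat L)^{-1}u,v\rangle\big]-\sum_{j<p}E\langle G(\Delta G)^ju,v\rangle\Big|\le2A^2\delta^{p-2}\frac Sn\|Gu\|_\rho\|Gv\|_\rho.\tag{19}$$

**Proof.** For one admissible $z$, apply (16) to $X(z)$ with $b=A^2S/n$, $v=A^2\Omega S/n$ and $u=\delta/4$. Since $\operatorname{Tr}V/v\le n$, the failure probability is at most $16ne^{-c\ell^2}$.

Take a union bound over a $\frac12n^{-5/\beta}$-net of the admissible set, of polynomial size. Moving to the nearest net point changes every $|z-\lambda_k|$, hence also $\|X\|$ and $\delta$, by a factor of at most two. So $\mathcal E$ is typical. The choice $z=-s_n$ gives (18).

Write $G=TJT$, with $J$ diagonal and unitary. On $\mathcal E$,

$$(z-\hat L)^{-1}=\sum_{j\ge0}TJ(XJ)^jT=\sum_{j\ge0}G(\Delta G)^j.$$

For $j\ge2$ we have $|\langle G(\Delta G)^ju,v\rangle|\le\delta^{j-2}\|T\Delta Gu\|\,\|T\Delta G^*v\|$. Sum over $j\ge p$ and use the Schwarz inequality and (17). The terms with $j<p$ are always bounded by a power of $n$, so removing $\mathbf 1_{\mathcal E}$ from them has a negligible cost. □

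The next proposition is the source of the cancellation. It involves only one eigenpair.

**Proposition 2.** *Let $\lambda_k\ge\mu\ell^2$ be simple, with $\|e_k\|_\infty\le A$ and $\operatorname{Var}(e_k^2)\ge c_0$. Let $n^{-5}\le h\le\lambda_k/4$, and let the other eigenvalues be at distance at least $2h$ from $\lambda_k$. Suppose that on a typical event $\|X(z)\|\le\delta$ on the circle $|z-\lambda_k|=h$, where for a fixed $\gamma>0$*

$$\max\{t/n,\ \delta,\ th\lambda_k^{-1/2}\delta^2\}\le n^{-2\gamma}.\tag{20}$$

*Then $\|E[(R_t\mathbf 1_{(\lambda_k-h,\lambda_k+h)})(\hat L)]\|$ is negligible.*

**Proof.** For a bounded operator $Z$ with $\|Z\|\le h/(2t)$, let $P(Z)$ be the Riesz projection of $L+Z$ for the circle. It has rank one and norm at most $2$. The enclosed eigenvalue $\xi(Z)=\operatorname{Tr}[(L+Z)P(Z)]$ satisfies $|\xi(Z)-\lambda_k|\le\|Z\|$. Put

$$\Psi(Z)=2t\vartheta(\xi(Z)),\qquad\Lambda(Z)=2t\vartheta'(\lambda_k)\langle Z\phi_k,\phi_k\rangle,$$

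$$F(Z)=a_+(\xi(Z))\,e^{i\Psi(Z)-i\Lambda(Z)}P(Z).$$

Here $\Lambda$ is the derivative of $\Psi$ at $0$. The map $F$ is holomorphic and $O(1)$ on this ball. By Cauchy's estimates its Taylor coefficients are deterministic $j$-linear maps $F_j$ of norm at most $C_j(t/h)^j$.

*Polynomial approximation.* Work on the typical event. For complex $|\zeta|\le1/(2\delta)$, the Neumann series bounds the resolvent of $L+\zeta\Delta$ on the circle by $2/h$. Hence $P(\zeta\Delta)$ and $\xi(\zeta\Delta)$ extend holomorphically to this disc, with $\|P\|\le2$ and $|\xi-\lambda_k|<h$. There $|\Psi(\zeta\Delta)-\Psi(0)|\lesssim th\lambda_k^{-1/2}$. Cauchy's estimates and (20) give, for $|\zeta|\le n^\gamma$,

$$|\Psi(\zeta\Delta)-\Psi(0)-\zeta\Lambda(\Delta)|\lesssim th\lambda_k^{-1/2}\delta^2|\zeta|^2\le1.$$

As $\Psi(0)$ is real, $F(\zeta\Delta)=O(1)$ for $|\zeta|\le n^\gamma$. Thus for every fixed integer $p$,

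$$F(\Delta)=\sum_{j<p}F_j(\Delta,\dots,\Delta)+O(n^{-\gamma p}).$$

*Cancellation.* We have

$$\Lambda(\Delta)=\tau\sum_{i=1}^n(e_k(x_i)^2-1),\qquad\tau=\frac tn\sqrt{\frac{\lambda_k}{1-\lambda_k}}.$$

Note that $\tau\to0$ and $n\tau^2\ge\lambda_k/\mu\ge\ell^2$. With $x'$ an independent copy of $x$,

$$\varphi^2:=|Ee^{i\tau e_k(x)^2}|^2=E\cos\big(\tau(e_k(x)^2-e_k(x')^2)\big)\le1-c_0\tau^2/2.$$

Expand $F_j(\Delta,\dots,\Delta)$ using $\Delta=\frac1n\sum_i(K_{x_i}\otimes K_{x_i}-L)$. Each term involves at most $j$ observations. Integrating out the others gives

$$\|E[e^{i\Lambda(\Delta)}F_j(\Delta,\dots,\Delta)]\|\le C_j(t/h)^j\varphi^{n-j}\le C_j(t/h)^je^{-c\ell^2},$$

which is negligible.

On the typical event, the first term of (13) contributes exactly $e^{i\Lambda(\Delta)}F(\Delta)$ to the operator in the statement. The second term is treated in the same way. Off this event, that operator and the Taylor polynomials are bounded by powers of $n$. So the expectation is $O(n^{-\gamma p})$ for every $p$. □

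## 5. Deriving error bounds for the distributed algorithm

We first separate the bias from the two sources of variance.

**Proposition 3.** *We have*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2=\|E[R_t(\hat L)]f_\rho\|_\rho^2+\frac1mE\|(R_t(\hat L)-ER_t(\hat L))f_\rho\|_\rho^2+\mathcal V,\tag{21}$$

*where $0\le\mathcal V\le\frac{M^2}{mn}E\operatorname{Tr}(Lg_\lambda(\hat L)^2\hat L)$. Under (7) and sign noise there is a constant $C$ such that*

$$\mathcal V\gtrsim\frac{\#\{k:\lambda_k\ge s\}}{mn}\qquad\text{for all }s\ge C\max\{\lambda,s_n\}.\tag{22}$$

**Proof.** The local outputs are independent and identically distributed, and $E[f_{D_1,\lambda}\mid x_1,\dots,x_n]=f_\rho-R_t(\hat L)f_\rho$. This gives (21) with

$$\mathcal V=\frac1{mn^2}\sum_{i=1}^nE\big[\operatorname{Var}(y_i\mid x_i)\|g_\lambda(\hat L)K_{x_i}\|_\rho^2\big].$$

The upper bound follows. For sign noise it holds with equality when $M$ is replaced by $1$.

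Apply (18) at $s/4$. By the min–max principle, each $\lambda_k\ge s$ gives a normalized eigenpair $(\hat\lambda_k,\hat\phi_k)$ of $\hat L$ with $\hat\lambda_k\ge3s/8$. Also $\langle L\hat\phi_k,\hat\phi_k\rangle\ge\frac23\hat\lambda_k-\frac s{12}\ge\frac49\hat\lambda_k$. Lemma 1(b) gives $|\hat\lambda_kg_\lambda(\hat\lambda_k)|\ge\frac12$ if $C$ is large. Each such pair therefore contributes at least $1/9$ to the trace. □

**Proof of theorem 1.** By (8), $\lambda\ge s_n$. On $\mathcal E$, lemma 1(b) and (18) give

$$\|R_t(\hat L)f_\rho\|_\rho^2\lesssim\lambda,\qquad\operatorname{Tr}(Lg_\lambda(\hat L)^2\hat L)\lesssim\operatorname{Tr}(L(\hat L+\lambda)^{-1})\le2\mathcal N(\lambda).$$

Off $\mathcal E$ both quantities are $O(n^2)$. Since $n\lambda\le1$, (10) follows from (21).

For (9), fix unit vectors $u,v$ and put $f=L^{r-1/2}u$. We must bound $E[\mathbf 1_{\mathcal E}\langle R_t(\hat L)f,L^{1/2}v\rangle]$. By checking the endpoints, (8) implies

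$$\sigma^{-\beta}\sqrt{\sigma/\lambda}\le n^{1-\varepsilon}\quad(\lambda\le\sigma\le1),\qquad\text{in particular}\quad\mu^{-\beta}\le n^{1/2-\varepsilon}.\tag{23}$$

By lemma 2 we can choose $\mu_-\in[\mu\ell^{-4},2\mu\ell^{-4}]$ with $\varrho(\mu_-)\gtrsim\mu_-^{1+\beta}$. Let $I$ be the union of the intervals $(\lambda_k-h_k,\lambda_k+h_k)$ over $\lambda_k\ge\mu\ell^2$. We split the spectrum of $\hat L$ into $I$, $[0,\mu_-]$ and the remainder.

*Step 1: the set $I$.* On the circle $|z-\lambda_k|=h_k$, (15) gives $\Omega S\lesssim\ell\lambda_k^{-2\beta}$. By (23) the circle is admissible, and we may take $\delta\asymp\ell^{3/2}\lambda_k^{-\beta}n^{-1/2}$. Then

$$\delta\lesssim\ell^{3/2}n^{-\varepsilon},\qquad th_k\lambda_k^{-1/2}\delta^2\lesssim\ell^3t\lambda_k^{1/2-\beta}/n\le\ell^3n^{-\varepsilon}.$$

So (20) holds with $\gamma=\varepsilon/4$. There are $O(n)$ intervals, and by proposition 2 their total contribution is negligible.

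*Step 2: the interval $[0,\mu_-]$.* Let $\Gamma$ consist of the parabola $\{x+iy:y^2=\lambda(x+\lambda),\ x\le\mu_-\}$ and the vertical segment that closes it. Cut the parabola into $O(\ell)$ pieces $\Gamma_\sigma$ on which $\sigma\le x+2\lambda\le2\sigma$, with $\sigma=2^j\lambda$. Write $w=\sqrt{\sigma/\lambda}$.

On $\Gamma_\sigma$ we have $|z|\asymp\sigma$, $\varrho\gtrsim\sigma/w$ and $|R_t|\lesssim w^{-2\nu}$. By (15) and (23),

$$\Omega\lesssim w,\qquad wS\lesssim\ell w\sigma^{-\beta}+w^2\lesssim n\ell^{-4}.$$

On the segment, $\Omega S\lesssim\ell\mu_-^{-2\beta}$. Thus all of $\Gamma$ is admissible.

Apply Cauchy's formula and (19) with $p=2$. The term of order zero is $\langle(R_t\mathbf 1_{[0,\mu_-]})(L)L^ru,v\rangle=O(\lambda^\nu\mu^{r-\nu})$. The term of order one vanishes because $E\Delta=0$. Up to constants and negligible terms, the remainder is at most

$$\frac1n\int_\Gamma|R_t|\,S\,\|L^rGu\|\,\|LGv\|\,|dz|.\tag{24}$$

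On $\Gamma_\sigma$ put $U_v=1+\sigma\|Gv\|$. Treating the eigenvalues above and below $2|z|$ separately, we get

$$\|LGv\|\lesssim U_v,\qquad\|L^rGu\|\lesssim1+\sigma^{r-1}U_u.$$

For every $x\ge0$ we have $\int_{\Gamma_\sigma}|z-x|^{-2}|dz|\lesssim w/\sigma$. Also, for a small constant $c$, we have $\varrho^{-2}\lesssim\sigma^{-2}+\sum_{\lambda_k\ge c\sigma}|z-\lambda_k|^{-2}$, and this sum has $O(\sigma^{-\beta})$ terms. Hence

$$\int_{\Gamma_\sigma}(U_u^2+U_v^2)|dz|\lesssim\sigma w,\qquad\int_{\Gamma_\sigma}S^2|dz|\lesssim\ell^2\sigma^{1-2\beta}+\sigma^{1-\beta}w.$$

By the Schwarz inequality and $w\sup S\lesssim n$, the contribution of $\Gamma_\sigma$ to (24) is

$$\lessapprox\frac{\sigma^{1-\beta}w^{1/2-2\nu}}n+\frac{\sigma^{1-\beta/2}w^{1-2\nu}}n+\sigma^rw^{-2\nu}.\tag{25}$$

On the vertical segment take $\sigma=\mu_-$. There $S\lesssim\ell\sigma^{-\beta}$ and $U_u,U_v\lesssim\sigma/(\sigma^{1+\beta}+|y|)$. Its contribution is $\lessapprox w^{-2\nu}(\sigma^{1-\beta}+\sigma^{r-2\beta})/n$, which by (23) is also covered by (25).

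Each term of (25) is a power of $\sigma$, so it is largest at $\sigma=\lambda$ or at $\sigma=\mu$. At $\sigma=\lambda$ the sum is $O(\lambda^{1-\beta}/n+\lambda^r)$. At $\sigma=\mu$ we have $w=\sqrt n$, the first term is at most the second by (23), and the sum is $O(\mu^{1-\beta/2}n^{-\nu-1/2}+\mu^rn^{-\nu})$. Since $\lambda^r\le\mu^rn^{-\nu}=\lambda^\nu\mu^{r-\nu}$, these bounds agree with (9).

*Step 3: the remainder.* Put $s=4\mu\ell^2$. Every $x\in(s,\frac12]\setminus I$ has $\varrho(x)\gtrsim x^{1+\beta}$ and is admissible. So on $\mathcal E$ the remaining part of $R_t(\hat L)$ is $\psi(\hat L)$, where $\psi$ is supported in $[\mu_-,s]$ and $\|\psi\|_\infty\lessapprox n^{-\nu}$.

Let $\hat P=\mathbf 1_{[0,s]}(\hat L)$. By (18),

$$\|(L+s)^{1/2}\hat P\|\le2\sqrt s,\tag{26}$$

so $\|\psi(\hat L)f\|_\rho\le2\sqrt s\,\|\psi\|_\infty\|\hat Pf\|$. Let $f_+=\mathbf 1_{(2s,\infty)}(L)f$. Then $\|f-f_+\|\le(2s)^{r-1/2}$.

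We iterate the identity $\hat Pf_+=\hat L\hat PL^{-1}f_+-\hat P\Delta L^{-1}f_+$, as in the series solution of Sylvester's equation [1, section VII.2], to obtain

$$\hat Pf_+=-\sum_{j\ge0}\hat L^j\hat P\Delta L^{-j-1}f_+.$$

Here $s^j\|L^{-j-1}f_+\|_\rho\le2^{-j}(1+s^{r-1})$. By (26) and (17) at $z=-s$,

$$E[\mathbf 1_{\mathcal E}\|\hat Pf_+\|]\lesssim s^{(1-\beta)/2}n^{-1/2}(1+s^{r-1}).$$

Since $s^{-\beta}\le n$, this part contributes $\lessapprox n^{-\nu}(\mu^r+\mu^{1-\beta/2}n^{-1/2})$. This proves (9). □

**Proof of corollary 1.** Condition (8) holds because $2-2a>\max\{1,2\beta\}$. We have $\mu\asymp\lambda^a$, so the three terms of (9) are powers of $\lambda$ with exponents

$$q_a,\qquad2-\beta-a,\qquad(1-a)(\nu+\tfrac12)+a(1-\tfrac\beta2).$$

The last two are at least $q_a$ exactly when $a\le a_*$. Now use (10) and $mn\ge N/2$. □

**Proof of theorem 4.** Put $s_0=\ell^4/n$, so that $\lambda\le s_0\lessapprox\lambda$. Apply (16) to $\Delta$ with $b=v=1/n$, and to $X(-s_0)$ with $b=v=1/(ns_0)$. It follows that on a typical event $\|\Delta\|\le\ell/\sqrt n$, and (18) and (26) hold for all $s\ge s_0$. The proof of (10) then goes through with logarithmic losses.

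By linearity it remains to bound the bias for one eigenfunction $\phi_k$. Proposition 2 applies with a fixed $h$, $\delta=\ell/(h\sqrt n)$ and $A=\lambda_k^{-1/2}$. So the interval $(\lambda_k-h,\lambda_k+h)$ contributes negligibly.

Intersect the rest of the spectrum with $[0,s_0]$ and with the intervals $(s/2,s]$, $s=2^js_0$. Let $\psi$ be the restriction of $R_t(x)/(x-\lambda_k)$ to the piece indexed by $s\ge s_0$. Since $(\hat L-\lambda_k)\phi_k=\Delta\phi_k$, this piece contributes $\psi(\hat L)\Delta\phi_k$. By (26),

$$\|\psi(\hat L)\Delta\phi_k\|_\rho\le4s\|\psi\|_\infty\|T(-s)\Delta\phi_k\|.$$

The first inequality of (17) and $\|\phi_k\|_\infty\le1$ give $E\|T(-s)\Delta\phi_k\|^2\le\mathcal N(s)/n$. The expected contribution is thus $\lessapprox(\lambda/s)^\nu s^{1-\beta/2}\lambda^{1/2}$. Summing over $s$ gives $\lessapprox\lambda^{(3-\beta)/2}+\lambda^{\nu+1/2}$. □

## 6. Proving the lower bounds

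**Proof of theorem 2.** Here $n=N$. Put $\lambda_*=N^{-1/(2\nu+\beta)}$. If $\lambda\le\lambda_*$, use (22) with $s=C\lambda_*$. If $t$ is bounded, fix $k$ with $R_t(\lambda_k)\ge\frac12$; then (5) and the law of large numbers give $\mathfrak b\gtrsim1$. So assume that $\lambda>\lambda_*$ and $t$ is large.

We first find a small $k$ at which the cosine in (14) is not small. Fix an integer $j\ge1$ and let $\Phi(x)=2(t+\nu)\vartheta(cx^{-1/\beta})-\nu\pi$. The power series of the arcsine gives $|\Phi^{(j)}(x)|\sim b_j(t+\nu)x^{-j-1/(2\beta)}$ as $x\to\infty$, with $b_j>0$. Hence there is an integer $k_0\lesssim t^{1/j}$ at which the $j$th forward difference of $\Phi$ has modulus $1+o(1)$.

If all of $\Phi(k_0),\dots,\Phi(k_0+j)$ were within $2^{-j-1}$ of $\pi/2+\pi\mathbf Z$, that difference would be within $\frac12$ of $\pi\mathbf Z$, a contradiction. So (14) gives $k\lesssim t^{1/j}$ with $|R_t(\lambda_k)|\gtrsim(\lambda/\lambda_k)^\nu$, once $j$ is large.

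Next, $E\int(\sigma-\lambda_k)^2d\pi_k=E\|\Delta\phi_k\|^2\le\lambda_k/N$. Use the derivative bound of lemma 1(b) above $\lambda_k/2$, and Chebyshev's inequality below it. This gives

$$\Big|E\int R_t\,d\pi_k-R_t(\lambda_k)\Big|\lesssim\frac{(\lambda/\lambda_k)^\nu}{\sqrt{N\lambda}}+\frac1{N\lambda_k}.$$

Since $N\ge\lambda^{-2\nu-\beta}$, the right side is $o((\lambda/\lambda_k)^\nu)$ when $j$ is large. By (5), $\mathfrak b\gtrsim\lambda^\nu\lambda_k^{r-\nu}\gtrsim\lambda^{\nu+\varepsilon/2}$ for a suitable $j$. The theorem follows from (21). □

For theorem 3 we use a family of finite models. Let $e_1,\dots,e_{d+1}$ be independent coordinates on a finite product space. The variable $e_1$ takes the values $0$ and $\sqrt2$ with equal probabilities. For $k\ge2$, $e_k$ takes the values $2$ and $-\frac12$ with probabilities $\frac15$ and $\frac45$, so that $Ee_k=0$ and $Ee_k^3=\frac32$. These functions are orthonormal and bounded by $2$, and $\operatorname{Var}(e_k^2)\ge1$.

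Put $K(x,x')=\sum_k\lambda_ke_k(x)e_k(x')$ and use sign noise. The *rank one model* has $d=0$ and $\lambda_1\le\frac18$. The *$(\sigma,d)$ model*, for small $\sigma$ and $d\le\beta\sigma^{-\beta}/32$, has $\lambda_1=\frac18$ and $\lambda_2,\dots,\lambda_{d+1}\in[\sigma,2\sigma]$, spaced at least $\sigma/(2d)$ apart. These kernels satisfy $K(x,x)\le\frac12$ and (7), and so do their multiples $\theta K$ for $\frac12\le\theta\le1$. By Hoeffding's inequality,

$$\operatorname{Prob}\big[\langle\hat L\phi_1,\phi_1\rangle<\lambda_1/2\big]\le e^{-n/8}.\tag{27}$$

The following proposition shows that none of the three terms in (9) can be dropped. Let $\mathfrak b^*$ be the supremum of $\mathfrak b$ over the class.

**Proposition 4.** *For large $n$ and $t$ the following hold.*

*(a) $\mathfrak b^*\gtrsim\lambda^\nu\min\{1,\mu\}^{r-\nu}$.*

*(b) If $\lambda\ge\ell s_n$ and $\mu\le1$, then $\mathfrak b^*\gtrsim\lambda^{1-\beta}/n$. If $\lambda<\ell s_n$, then $\mathfrak b^*\gtrapprox n^{-1/\beta}$.*

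*(c) If $\lambda\ge\ell s_n$ and $\mu\le1/\ell$, then $\mathfrak b^*\gtrapprox n^{-\nu-1/2}\mu\min\{\mu^{-\beta},\sqrt n\}^{1/2}$.*

**Proof.** (a) Let $\sigma=c\min\{1,\mu\}$ with $c$ small. In the rank one model, choose $\lambda_1\in[\sigma,2\sigma]$ with $|R_t(\lambda_1)|\gtrsim(\lambda/\sigma)^\nu$. Now $\hat L$ is a scalar and $E|\hat L-\lambda_1|\le\lambda_1/\sqrt n$. By lemma 1(b) and (27),

$$E|R_t(\hat L)-R_t(\lambda_1)|\lesssim(\lambda/\sigma)^\nu\sqrt{\sigma/\mu}+e^{-n/8}.$$

The implied constants do not depend on $c$, and $(\lambda/\sigma)^\nu\ge n^{-\nu}$. So this error is at most $|R_t(\lambda_1)|/2$ for small $c$ and large $n$. Apply (5).

(b) Let $\chi$ be a smooth probability density supported in $(\frac12,1)$, and put $\overline R(x)=\int R_t(\theta x)\chi(\theta)d\theta$. Replacing $K$ by $\theta K$ multiplies the matrix of $\hat L$ by $\theta$. Averaging (5) over $\theta$ therefore gives, for any $(\sigma,d)$ model,

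$$\mathfrak b^*\gtrsim\Big|E\int\overline R\,d\pi_1\Big|.$$

Clearly $\overline R\ge\frac12$ on $[0,c_1\lambda]$. Also $|\overline R(x)|\le C_j(1+x/\lambda)^{-j}$ on $[0,\frac12]$ for every $j$. To see this, insert (13) and integrate by parts repeatedly in $\theta$. The amplitudes $a_\pm(\theta x)$ have bounded derivatives by Cauchy's estimates. The phase is $\sqrt{x/\lambda}$ times $2\vartheta(\theta x)/\sqrt x$, a function with first derivative at least $1$ and all derivatives bounded.

Let $Q=\mathrm{Id}-\phi_1\otimes\phi_1$, $b=\|Q\hat LQ\|$, $p=\pi_1([0,b])$ and $\tau=\frac1n\sum_{k\ge2}\lambda_k$. The variance of the measure $\pi_1$ is $V=\|Q\hat L\phi_1\|^2$, and $EV=\lambda_1\tau$.

Suppose that $b\le\frac1{32}$ and $\langle\hat L\phi_1,\phi_1\rangle\ge\frac1{16}$. By interlacing, $\hat L$ has exactly one eigenvalue above $b$. It is at least $\frac1{16}$, and its mass $1-p$ is at least $\frac1{16}$. Thus $p(1-p)/32^2\le V\le p$, so $p\asymp V$. This event is typical in both cases below. Hence $p$, restricted to it, has expectation of order $\tau$. The top eigenvalue contributes $O(\lambda^3)$ to $\int\overline R\,d\pi_1$.

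*Case 1: $\lambda\ge\ell s_n$ and $\mu\le1$.* Take $\sigma=c_1\lambda/4$ and $d=\lfloor\beta\sigma^{-\beta}/32\rfloor$. By (18) at $s=\sigma$, typically $b\le c_1\lambda$. So $E\int\overline R\,d\pi_1\ge c\tau-C\lambda^3$. Since $\tau\asymp\lambda^{1-\beta}/n\ge\lambda^2$, the first claim follows.

*Case 2: $\lambda<\ell s_n$.* Take $d\asymp n\ell^3$ and define $\sigma$ by $d=\beta\sigma^{-\beta}/32$. Then $\tau\asymp d^{1-1/\beta}/n\gtrapprox n^{-1/\beta}$ and $\lambda^3=o(\tau)$. Given a large constant $C_3$, we may increase $d$ by a bounded factor so that either $2\tau\le c_1\lambda$ or $\tau\ge C_3\lambda$.

Let $v_k=(e_k(x_i))_{i=1}^n$ and $B=\frac1n\sum_{k\ge2}\lambda_kv_kv_k^T$. The summands are independent and positive with norms at most $8\sigma$. Also $EB=\tau\,\mathrm{Id}$ and $\tau/\sigma\gtrsim\ell^3$. By (16), the spectrum of $B$ typically lies in $[\tau/2,2\tau]$, and then $b=\|B\|\le2\tau$. If $2\tau\le c_1\lambda$ we conclude as in case 1.

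Otherwise, put $u=\sqrt{\lambda_1/n}\,v_1$. The nonzero eigenvalues of $\hat L$ are those of $B+uu^T$, so they are at least $\tau/2$. Moreover,

$$\pi_1(\{0\})=1-u^T(B+uu^T)^{-1}u=\frac1{1+u^TB^{-1}u}\gtrsim\tau.$$

Hence $E\int\overline R\,d\pi_1\ge c\tau-C(\lambda/\tau)\tau-C\lambda^3\gtrsim\tau$ when $C_3$ is large.

(c) Take $\sigma=\mu\ell^{-6}$, $\eta=\sqrt{\lambda\sigma}$, $w=\sigma/\eta=\sqrt n\,\ell^{-3}$ and $d=\lfloor\min\{\beta\sigma^{-\beta}/32,w/\ell\}\rfloor$. Divide $[\sigma,2\sigma]$ into $2d$ equal intervals. By lemma 1(c), we can place an eigenvalue $\lambda_k$ in every second interval so that $|R_t'(\lambda_k)|\gtrsim w^{-2\nu}/\eta$.

Let $\Gamma$ be the boundary of $[\sigma/2,4\sigma]\times[-\eta,\eta]$. On it, $|R_t|\lesssim w^{-2\nu}$, $\Omega\lesssim w$ and $S\lesssim w+d\log(2d)\lesssim w$. So $\Gamma$ is admissible and $\delta\lesssim\ell^{-2}$. On $\mathcal E$ it meets no spectrum of $L+\zeta\Delta$ for $0\le\zeta\le1$, and hence encloses exactly $d$ eigenvalues of $\hat L$.

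Fix $k\ge2$ and apply (19) with $p=3$ to $\phi_1$ and $\phi_k$. The terms of orders zero and one vanish. Since $e_k$ is centred and independent of the other coordinates, the term of order two is

$$\frac{\lambda_1^{1/2}\lambda_k^{3/2}E[e_1e_k^3]}{n(z-\lambda_1)(z-\lambda_k)^2},\qquad E[e_1e_k^3]=\frac3{2\sqrt2}.$$

Multiply by $R_t(z)$ and take the residue at $\lambda_k$. The part containing $R_t'(\lambda_k)$ dominates, and the residue has modulus $\gtrsim\Theta:=w^{1-2\nu}\sqrt\sigma/n$. The integrated remainder in (19) is

$$\lesssim w^{-2\nu}\ell^{-2}\frac wn\int_\Gamma\frac{\sqrt\sigma\,|dz|}{|z-\lambda_k|}\lesssim\Theta/\ell.$$

By (27), the one eigenpair $(\hat\lambda_1,\hat\phi_1)$ outside $\Gamma$ typically has $\hat\lambda_1\ge\frac1{16}$. Since $(\hat\lambda_1-\lambda_k)\langle\hat\phi_1,\phi_k\rangle=\langle\hat\phi_1,\Delta\phi_k\rangle$, its expected contribution is

$$\lesssim\lambda^\nu\sqrt{\sigma/n}=\sigma^\nu\ell^3\Theta=o(\Theta).$$

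Therefore $|\langle E[R_t(\hat L)]\phi_1,\phi_k\rangle|\gtrsim\Theta$ for every $k\ge2$. Taking $f_\rho=\lambda_1^{r-1/2}\phi_1$ gives $\mathfrak b\gtrsim\sqrt{d\sigma}\,\Theta$, which is the claim. □

**Proof of theorem 3.** Fix a large $n_0$ and then a large $t_0$. If $t\le t_0$, the rank one model with a small fixed $\lambda_1$ has $R_t(\hat L)\ge\frac12$. If $n\le n_0$ and $t>t_0$, take the rank one model with $\lambda_1=\frac18$. Then $\hat L=0$ with probability $2^{-n}$, and otherwise $\hat L\ge1/(4n_0)$, so $ER_t(\hat L)\ge2^{-n_0-1}$. In both cases $\mathfrak b^*\gtrsim1$. We may thus assume that $n$ and $t$ are large.

By (21), the worst-case error is at least $(\mathfrak b^*)^2$. By (22), applied to a $(\sigma,d)$ model with $\sigma\asymp\max\{\lambda,\ell s_n\}$ and the largest permitted $d$, it is also $\gtrsim\max\{\lambda,\ell s_n\}^{-\beta}/N$.

If $\lambda<\ell s_n$, proposition 4(b) shows that the error is $\gtrapprox n^{-2/\beta}+n/N\ge N^{-2/(2+\beta)}$. This suffices because $\bar q\ge1$.

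If $\lambda\ge\ell s_n$, it suffices to prove $\mathfrak b^*\gtrapprox\lambda^{\bar q}$, since $\lambda^{2\bar q}+\lambda^{-\beta}/N\ge N^{-2\bar q/(2\bar q+\beta)}$. Write $\mu=\lambda^a$, where $a<1$. For $a\le a_*$, proposition 4(a) gives $\mathfrak b^*\gtrsim\lambda^q$. Now let $a>a_*$.

*Case 1: the first entry in (11) is the minimum.* Then $2-\beta-a_*\le q$, and proposition 4(b) gives $\mathfrak b^*\gtrsim\lambda^{2-\beta-a}\ge\lambda^q$.

*Case 2: $a_*=1/(2r+\beta-1)$.* Then $\mu\le n^{-a_*}$, and proposition 4(c) gives $\mathfrak b^*\gtrapprox\lambda^{\psi(a)}$ with

$$\psi(a)=(1-a)(\nu+\tfrac12)+a-\tfrac12\min\Big\{a\beta,\frac{1-a}2\Big\}.$$

This function is convex and $\psi(1)=1$. The hypothesis on $a_*$ gives $a_*\beta\le(1-a_*)/2$, whence $\psi(a_*)=q$. So $\psi\le\bar q$ on $[a_*,1]$. □

**Proof of corollary 2.** For $\nu\ge1$ we have $q\ge1$ and $a_*<1-\beta$. Either of the two further hypotheses gives $a_*<\frac12$. The lower bound is then theorem 3. If $\nu<2-\beta$, the upper bound is corollary 1 with $a=a_*$. If $\nu\ge2-\beta$, then $q=\nu$ and we take $m=1$. In that case [6, theorem 2] gives the rate $N^{-2\nu/(2\nu+\beta)}$, since it applies to bounded outputs, regularity and qualification $\nu$, and $\mathcal N(s)=O(s^{-\beta})$.

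For any $\nu\ge\frac12$, we have $a_*\to0$ and $q\to\nu^*\ge1$ as $r\to\infty$. The same upper bounds therefore give every order below $\nu^*$. For large $r$, theorem 3 excludes every order above $\nu^*$, because $\bar q\le\nu^*$. The classes $\mathcal P_r$ decrease with $r$, so these orders are excluded for all $r$. This proves (12). □
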